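# A Short Convergence Proof for a Trust Region Algorithm in Heterogeneous Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thomann and Eichfelder showed that their trust region method for heterogeneous multiobjective problems drives the Pareto criticality measure $\omega$ to zero. They assume that the maximum $\phi$ of the objectives is bounded below, that the objectives and models have uniformly bounded Hessians, and that the models are accurate and decrease sufficiently. This paper gives a short, self-contained proof of their theorem without additional assumptions. An inequality for a single iteration shows that $\phi$ minus a multiple of $\omega^2$ never increases along the iterates. Hence the values of $\omega$ have a limit, and the radius update forces this limit to be zero. The subsequences, exit indices and path length estimates of the known proofs are not needed.

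**Key Words:** multiobjective optimization, trust region method, heterogeneous optimization, global convergence, Pareto critical point

**Mathematics subject classifications (MSC 2010):** 90C29, 90C56, 90C30

## 1 Introduction

In many multiobjective problems one objective comes from a costly simulation and has no accessible derivatives, while the others are given by formulas. Thomann and Eichfelder [10] designed the trust region algorithm TRAHM for such heterogeneous problems. Their main result [10, Th. 4.1] holds for objectives whose maximum $\phi$ is bounded below, under assumptions on the Hessians, the accuracy of the models and the model decrease. It states that the criticality measure $\omega$ tends to zero along the whole sequence of iterates $x^k$.

Results of this type are usually proved in two stages. First, a lower bound on the trust region radius gives $\liminf_{k\to\infty}\omega(x^k)=0$. Then the lower limit has to be turned into a limit. There are two standard ways of doing this.

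The first is a crossing argument, commonly attributed to Thomas [11] and presented in [4, Th. 6.4.6]. One selects infinitely many index intervals on which the measure falls from above $2\varepsilon$ to below $\varepsilon$. One then shows that the accepted steps in these intervals are eventually short, sums their lengths, and contradicts uniform continuity. The proof in [10] is of this kind and builds on the multiobjective analysis in [12]. A compact recent version, for composite problems, is given by Antil [1, Th. 4.6].

The second is due to Shultz, Schnabel and Byrd [9], see also [6, Th. 4.6]. One places a ball around an iterate on which the gradient stays large, shows that the iterates leave it, and considers the first exit index. The decrease up to this index is estimated by distinguishing long from short steps and summing the lengths of the latter. The recent study of radius updates by Rieussec and Bastin [8, Th. 2.4] also relies on these two proofs for the second stage.

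Both arguments follow the iterates over many steps. We replace them by an estimate for one step, which shows that

$$\phi(x^k)-\frac c2\,\omega(x^k)^2$$

is nonincreasing for an explicit constant $c>0$. The limit of $\omega(x^k)$ therefore exists from the outset, and the first stage alone finishes the proof.

The idea of proving convergence of the squared gradient norm by controlling its increments, and identifying the limit afterwards, appears in Bottou's analysis of stochastic gradient methods [3]. The observation here is that the *downward* increments of $\omega^2$ are bounded by a multiple of the very expression that occurs in the trust region decrease condition, however large the radius is. We are not aware of an earlier use of this in trust region theory. The remaining estimates, in Lemmas 4.1 and 4.2 and in the second half of the main proof, are classical [4, 10]. They are proved here in full.

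Sections 2 and 3 recall the problem and the algorithm. Section 4 contains the complete convergence proof. Section 5 adds two complements which that proof does not use, and section 6 concludes.

## 2 Problem statement and basic definitions

We study

$$\min_{x\in\mathbb R^n} f(x),\qquad f=(f_1,\dots,f_q)^\top. \tag{MOP}$$

Throughout, every $f_i:\mathbb R^n\to\mathbb R$ is twice continuously differentiable, and $\phi:=\max_{i} f_i$ is bounded below. The expensive objective is $f_1$. Vectors carry the Euclidean norm and matrices the Frobenius norm. Inequalities between vectors are meant componentwise.

**Definition 2.1** *A point $x$ is Pareto critical for (MOP) if no $d\in\mathbb R^n$ satisfies $\nabla f_i(x)^\top d<0$ for all $i$.*

Criticality is measured by the function

$$\omega(x):=-\min_{\|d\|\le1}\ \max_{i=1,\dots,q}\nabla f_i(x)^\top d, \tag{1}$$

which originates in multiobjective descent methods [5]. The choice $d=0$ shows $\omega\ge0$. Moreover, $\omega(x)>0$ holds exactly if some $d$ makes all the products negative. Thus the Pareto critical points are the zeros of $\omega$.

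## 3 Algorithm description

Iteration $k$ of TRAHM works in the trust region $B_k:=\{x\mid \|x-x^k\|\le\delta_k\}$. It uses quadratic models $m^k=(m^k_1,\dots,m^k_q)^\top$ with

$$m^k(x^k)=f(x^k),\qquad \nabla m_i^k(x^k)=\nabla f_i(x^k)\quad\text{for } i=2,\dots,q. \tag{2}$$

We write $\phi_m^k:=\max_i m_i^k$, so that $\phi^k_m(x^k)=\phi(x^k)$. The trial point comes from a Pascoletti–Serafini problem [7] directed towards the ideal point of the models.

**Algorithm 1 (TRAHM [10])**

**Input:** $x^0\in\mathbb R^n$, $\delta_0>0$, $0<\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1$. Build $m^0$ and repeat the following steps for $k=0,1,\dots$

**Step 1: Ideal point.** Set $r_i^k:=f_i(x^k)-\min_{x\in B_k}m_i^k(x)\ge0$ for all $i$.

**Step 2: Trial point.** Compute a solution $(t^{k+},x^{k+})$ of
$$\min\{t\in\mathbb R\mid m^k(x)\le f(x^k)+t\,r^k,\ x\in B_k\}. \tag{PS}$$

**Step 3: Acceptance test.** Let $D_k:=\phi_m^k(x^k)-\phi_m^k(x^{k+})$. If $t^{k+}=0$ or $D_k=0$, set $\rho_k:=0$. Otherwise set
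$$\rho_k:=\frac{\phi(x^k)-\phi(x^{k+})}{D_k}. \tag{3}$$
If $\rho_k\ge\eta_1$, the iteration is called *successful* and $x^{k+1}:=x^{k+}$. Otherwise $x^{k+1}:=x^k$.

**Step 4: Radius update.** Choose
$$\delta_{k+1}\in\begin{cases}[\gamma_1\delta_k,\gamma_2\delta_k]&\text{if }\rho_k<\eta_1,\\ [\gamma_2\delta_k,\delta_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\delta_k,\infty)&\text{if }\rho_k\ge\eta_2.\end{cases}$$

**Step 5: Model update.** Build $m^{k+1}$.

In the degenerate case $r^k=0$, the point $x^k$ minimizes every model on $B_k$ and (PS) is unbounded. We then read step 2 as returning $(0,x^k)$.

## 4 Convergence

We abbreviate $\phi_k:=\phi(x^k)$, $\omega_k:=\omega(x^k)$ and $\beta_k:=1+\max_i\|\nabla^2m_i^k(x^k)\|$. The measure (1) of the models at $x^k$ is

$$\omega_m^k:=-\min_{\|d\|\le1}\ \max_i\nabla m_i^k(x^k)^\top d .$$

The following six assumptions are those of [10], with the same numbers. The first three involve finitely many constants, which we replace by a common bound $K\ge 1$.

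**Assumption 4.1** *$\|\nabla^2f_i(x)\|\le K$ for all $i$ and all $x\in\mathbb R^n$.*

**Assumption 4.2** *$\beta_k\le K$ for all $k$.*

**Assumption 4.3** *$|f_1(x)-m_1^k(x)|\le K\delta_k^2$ for all $k$ and all $x\in B_k$.*

**Assumption 4.4** *There is $\kappa_\omega>0$ with $|\omega_m^k-\omega_k|\le\kappa_\omega\,\omega_m^k$ for all $k$.*

**Assumption 4.5** *There is $\kappa_r\in(0,1]$ with $\min_i r_i^k\ge\kappa_r\max_i r_i^k$ whenever $\omega_m^k>0$.*

**Assumption 4.6** *There is $\kappa_\phi\in(0,1)$ with $D_k\ge\kappa_\phi\,\omega_k\min\{\omega_k/\beta_k,\delta_k\}$ for all $k$.*

Assumption 4.5 is not used in this section. We begin by passing from the single objectives to $\omega$ and $\phi$.

**Lemma 4.1** *Under Assumptions 4.1–4.3 the following statements hold.*

*(i) $|\omega(x)-\omega(y)|\le K\|x-y\|$ for all $x,y\in\mathbb R^n$.*

*(ii) $|\phi(x)-\phi_m^k(x)|\le K\delta_k^2$ for all $k$ and all $x\in B_k$.*

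**Proof.** If two families of numbers differ termwise by at most $a$, then so do their maxima and their minima. Hence (i) follows from $|\nabla f_i(x)^\top d-\nabla f_i(y)^\top d|\le K\|x-y\|$ for $\|d\|\le1$.

Likewise, (ii) follows from $|f_i-m_i^k|\le K\delta_k^2$ on $B_k$. For $i=1$ this is Assumption 4.3. For $i\ge2$ it is Taylor's theorem, since $f_i-m_i^k$ and its gradient vanish at $x^k$ and its Hessian has norm at most $2K$. □

The next lemma says that successful iterations decrease $\phi$ and that small radii are not reduced. Its constants are

$$c:=\frac{\eta_1\kappa_\phi}{K},\qquad \theta:=\frac{(1-\eta_2)\kappa_\phi}{K}.$$

**Lemma 4.2** *Under Assumptions 4.1–4.4 and 4.6 the following statements hold.*

*(i) If iteration $k$ is successful, then $\phi_k-\phi_{k+1}\ge c\,\omega_k\min\{\omega_k,K\delta_k\}$.*

*(ii) If $\delta_k\le\theta\omega_k$, then $\delta_{k+1}\ge\delta_k$.*

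**Proof.** Assumptions 4.2 and 4.6 give

$$D_k\ge\frac{\kappa_\phi}{K}\,\omega_k\min\{\omega_k,K\delta_k\}. \tag{4}$$

In a successful iteration we have $\phi_k-\phi_{k+1}=\rho_kD_k\ge\eta_1D_k$, which proves (i).

Now let $\delta_k\le\theta\omega_k$. Then $0<K\delta_k\le\omega_k$, and (4) becomes $D_k\ge\kappa_\phi\omega_k\delta_k>0$. Assumption 4.4 gives $\omega_m^k>0$, so a short step along a common descent direction of the models reaches a point $y\in B_k$ with $m^k(y)<f(x^k)$. The pair $(t,y)$ is feasible for (PS) for some $t<0$, and thus $t^{k+}<0$. Therefore $\rho_k$ is given by (3), and Lemma 4.1(ii) yields

$$1-\rho_k=\frac{\phi(x^{k+})-\phi_m^k(x^{k+})}{D_k}\le\frac{K\delta_k}{\kappa_\phi\omega_k}\le1-\eta_2 .$$

So $\rho_k\ge\eta_2$, and step 4 gives $\delta_{k+1}\ge\delta_k$. □

We can now prove the main result, which contains [10, Th. 4.1].

**Theorem 4.1** *In the setting of sections 2 and 3, let Assumptions 4.1–4.4 and 4.6 hold. Then the iterates of TRAHM satisfy*

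$$\lim_{k\to\infty}\omega(x^k)=0,$$

*and each accumulation point of $\{x^k\}$ is Pareto critical for (MOP).*

**Proof.** *The limit exists.* In one iteration $\omega$ drops by at most $\omega_k$, because it is nonnegative, and by at most $K\delta_k$, because of Lemma 4.1(i). For a successful iteration, the inequality $a^2-b^2\le2a(a-b)$ and Lemma 4.2(i) therefore give

$$\omega_k^2-\omega_{k+1}^2\ \le\ 2\omega_k(\omega_k-\omega_{k+1})\ \le\ 2\omega_k\min\{\omega_k,K\delta_k\}\ \le\ \frac2c\,(\phi_k-\phi_{k+1}). \tag{5}$$

An unsuccessful iteration changes neither $\phi_k$ nor $\omega_k$. Thus both $\phi_k$ and $\phi_k-\frac c2\omega_k^2$ are nonincreasing. The first sequence is bounded below, so its limit is finite. Consequently $\omega_k$ has a limit in $[0,\infty]$.

*The limit is zero.* Otherwise there are $\varepsilon>0$ and $k_0$ with $\omega_k\ge\varepsilon$ for all $k\ge k_0$. By Lemma 4.2(ii), from $k_0$ on only a radius larger than $\theta\varepsilon$ can be reduced. Since $\delta_{k+1}\ge\gamma_1\delta_k$ always holds, we get

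$$\delta_k\ge\underline\delta:=\min\{\delta_{k_0},\gamma_1\theta\varepsilon\}>0\qquad\text{for all }k\ge k_0 .$$

By Lemma 4.2(i), each successful iteration $k\ge k_0$ lowers $\phi$ by at least $c\,\varepsilon\min\{\varepsilon,K\underline\delta\}$. This can happen only finitely often. Hence $\delta_{k+1}\le\gamma_2\delta_k$ for all large $k$, which contradicts $\delta_k\ge\underline\delta$.

Finally, $\omega$ is continuous, so it vanishes at every accumulation point. □

**Remark 4.1** Inequality (5) uses the Lipschitz continuity of $\omega$, whereas the crossing argument needs only uniform continuity. This costs nothing in the setting of [10], because Assumption 4.1 supplies the Lipschitz constant. No bound on the iterates, the gradients or the radii is required.

## 5 Complements to the convergence result

### 5.1 A bound for every iterate

The monotone quantity also gives an explicit estimate. For one objective, a bound of this form is the outcome of the exit argument in [9] and [6, Th. 4.6].

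**Corollary 5.1** *Under the assumptions of Theorem 4.1, let $\phi_*:=\lim_{k\to\infty}\phi_k$. Then for all $k$*

$$\omega(x^k)^2\le\frac{2K}{\eta_1\kappa_\phi}\,\bigl(\phi(x^k)-\phi_*\bigr).$$

**Proof.** The sequence $\phi_k-\frac c2\omega_k^2$ is nonincreasing with limit $\phi_*$, so each of its terms is at least $\phi_*$. □

### 5.2 The sufficient decrease assumption

Assumption 4.6 is a hypothesis of [10, Th. 4.1]. It is motivated there by an estimate whose constant may depend on $k$ [10, Lemma 4.5]. For completeness we derive it with a uniform constant. The idea of comparing the solution of (PS) with a steepest descent step is taken from [10]; see also Berkemeier and Peitz [2, App. B].

**Lemma 5.1** *In the setting of sections 2 and 3, Assumptions 4.4 and 4.5 imply Assumption 4.6 with $\kappa_\phi=\kappa_r/\bigl(2(1+\kappa_\omega)^2\bigr)$. Hence the conclusion of Theorem 4.1 also holds under Assumptions 4.1–4.5.*

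**Proof.** Write $w:=\omega_m^k$. Assumption 4.4 gives $w\ge\omega_k/(1+\kappa_\omega)$.

If $w=0$, then $\omega_k=0$ and we only need $D_k\ge0$. Since $(0,x^k)$ is feasible for (PS), we have $t^{k+}\le0$. Hence $m^k(x^{k+})\le f(x^k)$, and $D_k\ge0$ follows.

If $w>0$, choose $d$ with $\|d\|\le1$ and $\nabla m_i^k(x^k)^\top d\le-w$ for all $i$. Set

$$\tau:=\min\{w/\beta_k,\delta_k\},\qquad \sigma:=\tfrac12\tau w,\qquad y:=x^k+\tau d\in B_k .$$

For all $i$ we obtain

$$m_i^k(y)\le f_i(x^k)-\tau w+\tfrac12\beta_k\tau^2\le f_i(x^k)-\sigma .$$

Therefore $R:=\max_i r_i^k$ is positive and $(-\sigma/R,y)$ is feasible for (PS). It follows that $t^{k+}\le-\sigma/R$, and Assumption 4.5 yields

$$m_i^k(x^{k+})\le f_i(x^k)-\sigma r_i^k/R\le f_i(x^k)-\kappa_r\sigma\qquad\text{for all } i.$$

Taking maxima over $i$ gives

$$D_k\ge\kappa_r\sigma\ge\frac{\kappa_r}{2(1+\kappa_\omega)^2}\,\omega_k\min\{\omega_k/\beta_k,\delta_k\}. \qquad\square$$

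## 6 Conclusions

The convergence theorem for TRAHM has been proved, under the assumptions of [10], from two elementary lemmas and the one-step inequality (5). This inequality takes over the whole passage from the lower limit to the limit. It also removes the separate treatment of runs with finitely and with infinitely many successful iterations.

The proof of Theorem 4.1 uses only the lower bound on $\phi$, the nonnegativity and Lipschitz continuity of $\omega$, the acceptance and radius rules, and the two statements of Lemma 4.2. It therefore applies to any trust region method with these properties, including the basic scalar method with $\omega=\|\nabla f\|$ when the gradient is Lipschitz continuous.

## References

[1] H. Antil. Relative primal–dual gap certificates for operator-composite trust-region methods. arXiv:2609.27348, 2026.

[2] M. Berkemeier and S. Peitz. Derivative-free multiobjective trust region descent method using radial basis function surrogate models. arXiv:2102.13444, 2021.

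[3] L. Bottou. Online algorithms and stochastic approximations. In D. Saad, editor, *Online Learning and Neural Networks*. Cambridge University Press, 1998.

[4] A. Conn, N. Gould, and P. Toint. *Trust-Region Methods*. MPS-SIAM Series on Optimization, 2000.

[5] J. Fliege and B. Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.*, 51(3):479–494, 2000.

[6] J. Nocedal and S. Wright. *Numerical Optimization*. Springer, second edition, 2006.

[7] A. Pascoletti and P. Serafini. Scalarizing vector optimization problems. *J. Optim. Theory Appl.*, 42(4):499–524, 1984.

[8] J. Rieussec and F. Bastin. Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity. arXiv:2606.30202, 2026.

[9] G. Shultz, R. Schnabel, and R. Byrd. A family of trust-region-based algorithms for unconstrained minimization with strong global convergence properties. *SIAM J. Numer. Anal.*, 22(1):47–67, 1985.

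[10] J. Thomann and G. Eichfelder. A trust region algorithm for heterogeneous multiobjective optimization. Preprint M 18/04, Technische Universität Ilmenau, 2018.

[11] S. Thomas. *Sequential Estimation Techniques for Quasi-Newton Algorithms*. PhD thesis, Cornell University, 1975.

[12] K. Villacorta, P. Oliveira, and A. Soubeyran. A trust-region method for unconstrained multiobjective problems with applications in satisficing processes. *J. Optim. Theory Appl.*, 160:865–889, 2014.
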